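# When Does a Variational Predictive Information Criterion Exist? Sign Restrictions and Non-Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB) supplies two predictive distributions for a replicate of the data, the plug-in and the posterior predictive. In regular models, each has an information criterion that estimates its Kullback–Leibler (KL) risk with vanishing bias. We ask whether such criteria survive when the posterior is not approximately normal, and study the question in misspecified Gaussian regression. When the variational posterior is exact, the posterior predictive risk has an unbiased estimator if and only if the prior is Gaussian, possibly flat or degenerate. For mean-field VB with one sign restriction, we find the exact exponent of the bias–variance trade-off for every design and error covariance. The plug-in criterion can be repaired exactly. For the posterior predictive, bias $\varepsilon$ costs a standard deviation $\varepsilon^{-R^2/(2-R^2)+o(1)}$, where $R$ is an explicit correlation coefficient. With $N$ regressions, the minimax regret of model selection is of order $N^{1/2}$ for the plug-in risk and $N^{1/2+R^2/4+o(1)}$ for the posterior predictive risk.

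## 1 Introduction

Empirical models often carry prior information that is not smooth. An elasticity has a known sign, or a coefficient may be exactly zero. Since the model may be misspecified, such a restriction can be false or only barely true. Model comparison is most needed in this situation, and the posterior is then far from normal however large the sample is.

Predictive information criteria fall into two groups. The first evaluates a plug-in density or a single future observation. It includes AIC (Akaike, 1973), DIC (Spiegelhalter et al., 2002) and WAIC (Watanabe, 2010). This group extends well beyond regular models. WAIC covers singular models, and restrictions are treated by Anraku (1999), Meyer and Woodroofe (2000) and Mitchell et al. (2022). The second group evaluates the joint posterior predictive density of a whole new data set. Such criteria are known for Gaussian linear models (Kitagawa, 1997) and, asymptotically, for regular models (Ando and Tsay, 2010; Yano and Komaki, 2015). Cross-validation has no counterpart here, because one cannot leave out all the observations (Gelman et al., 2014).

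Recently, Li et al. (2025) constructed one criterion of each kind for mean-field VB under misspecification. Their $\mathrm{VDIC}_M$ targets the plug-in risk and their VPIC targets the posterior predictive risk. They propose to choose both the model and the predictive distribution by comparing these values. Their theory assumes a smooth prior and an interior pseudo-true value. It is natural to ask what the VPIC penalty should be when these conditions fail. To our knowledge, it has not been asked whether a valid penalty exists at all.

In this paper we show that in general it does not, and we determine the cost. First, we obtain both risks under a sign restriction and repair $\mathrm{VDIC}_M$. Second, for exact posteriors, we prove that Gaussian priors are the only ones with an unbiased posterior predictive criterion. For every other prior on a scalar coefficient, the error in estimating the total risk of $N$ regressions has exponent $3/4$. Third, for mean-field VB with a sign restriction, we find the sharp bias–variance exponent over all criteria. Finally, we find the minimax exponent of model selection, which shows that the difficulty is not an artifact of insisting on unbiasedness.

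Several ingredients are known. The repair of $\mathrm{VDIC}_M$ is a direct use of Stein's (1981) identity. Writing a Bayes predictive density as a ratio of marginals follows George et al. (2006), and passing from a zero-free transform to normality is Cramér's (1936) device. The upper bounds use Fourier truncation as in Butucea and Comte (2009). The lower bounds use two mixed hypotheses (Tsybakov, 2009), whose duality with the bias–variance trade-off is developed by Polyanskiy and Wu (2019). Doss and Sethuraman (1989) showed that bias reduction inflates variance when no unbiased estimator exists. Hirano and Porter (2012) derived impossibility from non-differentiability, which does not apply here because our risks are entire functions of the parameter. The main new step is to locate the obstruction in the complex zeros of the normalizing constant, and to prove that the nonlinear mean-field equations cannot cancel them.

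Section 2 reviews the regular case. Section 3 computes the risks and Section 4 states the main results. Section 5 gives examples and Section 6 concludes. The proofs and the form of the VB posterior are in the Appendix.

## 2 Variational Prediction in Misspecified Regression: A Review

### 2.1 Model and Risk Functions

We work in the Gaussian linear model, where the calculations are exact at every sample size.

**Assumption 1:** The candidate model $p(\mathbf y|\boldsymbol\theta)$ is $N(\mathbf Z\boldsymbol\theta,\mathbf I_n)$, where $\mathbf Z$ is a fixed $n\times P$ matrix of full column rank whose first column has unit length.

**Assumption 2:** The data $\mathbf y$ and the replicate $\mathbf y_{rep}$ are independent $N(\boldsymbol\mu,\boldsymbol\Omega)$ vectors. The mean $\boldsymbol\mu\in\mathbb R^n$ is unknown, and $\boldsymbol\Omega$ is known and positive definite.

Both the mean and the covariance may therefore be misspecified. Giving $\boldsymbol\Omega$ to the analyst only strengthens our lower bounds. Write
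$$\mathbf A=\mathbf Z'\mathbf Z,\qquad \hat{\boldsymbol\theta}=\mathbf A^{-1}\mathbf Z'\mathbf y,\qquad \boldsymbol\theta^p=E\hat{\boldsymbol\theta},\qquad \mathbf C=\operatorname{Var}\hat{\boldsymbol\theta}.$$

The mean-field posterior $p^{VB}(\boldsymbol\theta|\mathbf y)$ minimizes $KL[q,p(\boldsymbol\theta|\mathbf y)]$ over product distributions $q$. Let $\bar{\boldsymbol\theta}^{VB}$ be its mean. Up to a common known constant, twice the KL risks of the plug-in decision $d_1$ and the posterior predictive decision $d_2$ are
$$Risk(d_1)=E\big[-2\ln p(\mathbf y_{rep}|\bar{\boldsymbol\theta}^{VB})\big],\qquad Risk(d_2)=E\Big[-2\ln\int p(\mathbf y_{rep}|\boldsymbol\theta)\,p^{VB}(d\boldsymbol\theta|\mathbf y)\Big].$$

### 2.2 Information Criteria in the Regular Case

A superscript $d$ denotes the diagonal part of a matrix. In the present notation, the penalties that Li et al. (2025, Theorems 3.1 and 3.2) add to $-2\ln p(\mathbf y|\bar{\boldsymbol\theta}^{VB})$ estimate, respectively,
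$$2\operatorname{tr}(\mathbf A\mathbf C)\qquad\text{and}\qquad \ln\big|\mathbf I+\mathbf A(\mathbf A^d)^{-1}\big|+2\operatorname{tr}\big[\{\mathbf A^{-1}+(\mathbf A^d)^{-1}\}^{-1}\mathbf C\big].$$
Both are exact under the flat prior on $\mathbb R^P$, and neither depends on $\boldsymbol\mu$. Near a restriction the required corrections do depend on $\boldsymbol\mu$.

## 3 Risk of Variational Predictive Distributions under a Sign Restriction

**Assumption 3:** The prior is flat on $\{\theta_1\ge0\}$, and the variational family is mean-field.

Split $\boldsymbol\theta=(\theta_1,\boldsymbol\theta_2')'$ and partition $\mathbf A$ accordingly, so that $A_{11}=1$. Define
$$\mathbf j=\mathbf A_{22}^{-1}\mathbf A_{21},\qquad \rho^2=\mathbf A_{21}'\mathbf j,\qquad \alpha=1-\rho^2,$$
$$\mathbf K=\{\mathbf A_{22}^{-1}+(\mathbf A_{22}^d)^{-1}\}^{-1},\qquad \kappa=\mathbf j'\mathbf K\mathbf j\le\rho^2,$$
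$$x=\hat\theta_1,\qquad h=Ex,\qquad \sigma^2=\operatorname{Var}x,\qquad \mathbf b=\hat{\boldsymbol\theta}_2+\mathbf jx .$$
Here $\rho$ is the multiple correlation of the restricted regressor with the others, and $\mathbf b$ is the least squares estimate when that regressor is omitted. The restriction is false when $h<0$. Our exponents depend on
$$R=\operatorname{Corr}(T,x),\qquad T=\alpha x+\mathbf j'\mathbf K\mathbf b. \tag{1}$$
If $P=1$, all terms involving the second block are absent.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/\Phi$. Appendix B shows that the equations
$$m=t+\lambda(t),\qquad \alpha(m-x)=\lambda(t) \tag{2}$$
have a unique solution $t=t(x)$, $m=m(x)$. The VB posterior is the product of $q_1$, the $N(t,1)$ law truncated to $[0,\infty)$, and $N(\mathbf b-\mathbf jm,(\mathbf A_{22}^d)^{-1})$. The mean of $q_1$ is $m$.

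### 3.1 Risk of the Plug-in Predictive Distribution

**Theorem 3.1.** *Under Assumptions 1–3, for every $\boldsymbol\mu$,*
$$Risk(d_1)=E\big[-2\ln p(\mathbf y|\bar{\boldsymbol\theta}^{VB})+Q_1(x)\big],\qquad Q_1(x)=2\operatorname{tr}(\mathbf A\mathbf C)-2\alpha\sigma^2\{1-m'(x)\}.$$

**Remark 3.1.** Since $0<m'<1$, a bounded correction makes $\mathrm{VDIC}_M$ exactly unbiased. The correction vanishes as $x\to\infty$.

### 3.2 Risk of the Posterior Predictive Distribution

Let $T_{rep}$ be the statistic $T$ computed from $\mathbf y_{rep}$, and put $U=T_{rep}-T$. Define
$$f(x,u)=-2\ln E_{q_1}\exp\Big\{(\theta_1-m)(u-\lambda(t))-\tfrac12(\alpha+\kappa)(\theta_1-m)^2\Big\}.$$

**Theorem 3.2.** *Under Assumptions 1–3, $|f(x,u)|\le2+u^2$ and*
$$Risk(d_2)=Risk(d_1)+c_0+Ef(x,U),$$
*where $c_0=\ln|\mathbf I+\mathbf A_{22}(\mathbf A_{22}^d)^{-1}|-2\operatorname{tr}[(\mathbf A_{22}-\mathbf K)\operatorname{Var}\mathbf b]$.*

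**Remark 3.2.** Put $\beta=\operatorname{Cov}(x,T)/(2\operatorname{Var}T)$. Then
$$W=x+\beta U\sim N(h,s^2),\qquad s^2=\sigma^2(1-R^2/2), \tag{3}$$
and $W$ is independent of $U$, whose law does not depend on $\boldsymbol\mu$. Thus $Ef(x,U)$ is the mean of a bounded function of $W$. When $R\ne0$, $W$ estimates $h$ more precisely than the observed $x$ does. A criterion must compensate for this difference.

## 4 Existence and Accuracy of Posterior Predictive Information Criteria

### 4.1 Statistical Decision Framework

A criterion is a statistic $\mathrm{IC}=-2\ln p(\mathbf y|\bar{\boldsymbol\theta}^{VB})+Q(\mathbf y)$. The penalty $Q$ is any measurable function, so every statistic has this form. The least noise compatible with bias $\varepsilon$ is
$$S(\varepsilon)=\inf\Big\{\sup_{\boldsymbol\mu}\operatorname{sd}(Q):\ \sup_{\boldsymbol\mu}\big|E(\mathrm{IC})-Risk(d_2)\big|\le\varepsilon\Big\}.$$

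Biases accumulate in large models. We therefore also consider $N$ independent regressions with common $(\mathbf Z,\boldsymbol\Omega)$, separate coefficients with independent priors, and arbitrary means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_N$. Risks add across regressions.

Model $M_1$ uses Assumption 3 in each regression. Model $M_0$ omits the first regressor in each and uses mean-field VB with a flat prior. As in Li et al. (2025), $d_{k^a}$ is the decision to use model $M_k$ with predictive distribution $a\in\{1,2\}$, and the aim is to identify the model of smaller risk. The minimax regret is
$$\mathrm{Reg}_a(N)=\inf_{\hat k}\ \sup_{\boldsymbol\mu_1,\dots,\boldsymbol\mu_N}\Big\{\sum_{k=0}^1\Pr(\hat k=k)\,Risk(d_{k^a})-\min_kRisk(d_{k^a})\Big\},$$
where $\hat k$ ranges over all selection rules.

### 4.2 Criteria under General Priors

We first let the prior be arbitrary and remove the variational error.

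**Assumption 4:** The prior is a nonzero measure $\pi$ on $\mathbb R^P$ with $\int e^{-c\boldsymbol\theta'\mathbf A\boldsymbol\theta/2}\pi(d\boldsymbol\theta)<\infty$ for some $c<1$, and $p^{VB}$ is the exact posterior.

Mean-field VB is exact when $\mathbf A$ is diagonal and $\pi$ is a product. The assumption also covers ordinary Bayesian prediction with any design. We say that $\pi$ is of *Gaussian type* if $e^{-\boldsymbol\theta'\mathbf A\boldsymbol\theta}\pi(d\boldsymbol\theta)$ is proportional to a possibly degenerate normal law. Normal priors and flat priors on affine subspaces are examples.

**Theorem 4.1.** *Under Assumptions 1, 2 and 4, the following are equivalent.*

1. *Some criterion is unbiased for $Risk(d_2)$ at every $\boldsymbol\mu$.*
2. *Some criterion is unbiased for $Risk(d_2)$ on a nonempty open set of $\boldsymbol\mu$.*
3. *The prior is of Gaussian type.*

Let $e_N(B)$ be the minimax root mean squared error for estimating the total $Risk(d_2)$ of $N$ regressions over the set $\sum_i\|\boldsymbol\mu_i\|^2\le BN$.

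**Theorem 4.2.** *Let Assumptions 1, 2 and 4 hold with $P=1$. If $\pi$ is of Gaussian type, then $e_N(B)=O(N^{1/2})$. For every other prior,*
$$\lim_{B\to\infty}\ \limsup_{N\to\infty}\frac{\ln e_N(B)}{\ln N}=\frac34 .$$

**Remark 4.1.** The exponent is the same for truncated, Laplace, horseshoe, spike-and-slab and two-point priors. There is no conflict with the regular theory, where a fixed smooth prior becomes flat on the scale of the standard error. There is none with WAIC either, which concerns one future observation.

### 4.3 Criteria for Mean-Field VB under a Sign Restriction

With correlated regressors the VB predictive density is not a ratio of marginal likelihoods, so Theorem 4.1 does not apply. The answer changes as follows.

**Theorem 4.3.** *Let Assumptions 1–3 hold, with $R$ as in (1).*

*(a) If $R=0$, there is an exactly unbiased criterion for $Risk(d_2)$ with a bounded penalty.*

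*(b) If $R\neq0$, no criterion is unbiased for $Risk(d_2)$ on any nonempty open set of $\boldsymbol\mu$, and*
$$\lim_{\varepsilon\to0}\frac{\ln S(\varepsilon)}{\ln(1/\varepsilon)}=\frac{R^2}{2-R^2}.$$

**Theorem 4.4.** *Under Assumptions 1–3, as $N\to\infty$,*
$$\mathrm{Reg}_1(N)\asymp N^{1/2},\qquad \mathrm{Reg}_2(N)=N^{1/2+R^2/4+o(1)}.$$

**Remark 4.2.** For $R\ne0$, an explicit penalty attains the exponents. Let $g(w)=Ef(w-\beta U,U)$, which is a known bounded function, and let $k_L$ be the kernel of Lemma A.1. The penalty is
$$Q_L(x)=Q_1(x)+c_0+(g*k_L)(x). \tag{4}$$
For $N$ regressions one takes $L=\sqrt{\ln N}/\sigma$.

**Remark 4.3.** More observations do not remove the problem. Suppose that the data consist of i.i.d. copies of one block. After the columns are scaled to unit length, $\mathbf A$ and $\mathbf C$ do not depend on the number of copies. By the sufficiency reduction in Appendix A.1, neither does $S(\varepsilon)$. If $R\ne0$, no sequence of penalties with bounded variance is therefore asymptotically unbiased uniformly in $\boldsymbol\mu$.

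## 5 Illustrative Examples

### 5.1 Homoskedastic Errors

If $\boldsymbol\Omega\propto\mathbf I_n$, then $x$ and $\mathbf b$ are independent. Hence $R>0$ for every design, and $R=1$ exactly when $\rho=0$. The line used in the non-existence proof then stays in the column space of $\mathbf Z$ if it starts there. Non-existence thus holds even on an open set of correctly specified models.

For two regressors, $\mathbf K=1/2$ after scaling, and (1) gives $R^2=4(1-\rho^2)/(4-3\rho^2)$.

| $\rho^2$ | $R^2$ | Exponent of $S(\varepsilon)$ | Exponent of $\mathrm{Reg}_2(N)$ |
|---|---|---|---|
| $0$ | $1$ | $1$ | $3/4$ |
| $1/2$ | $4/5$ | $2/3$ | $7/10$ |
| $4/5$ | $1/2$ | $1/3$ | $5/8$ |
| $\to1$ | $\to0$ | $\to0$ | $\to1/2$ |

### 5.2 Comparison with the Exact Posterior

Under the exact posterior, $\theta_1$ and $\boldsymbol\theta_2+\mathbf j\theta_1$ are independent and the likelihood factorizes in the same way. The problem reduces to $P=1$, so the exponents are $1$ and $3/4$ for every design. The mean-field approximation therefore makes the risk easier to estimate whenever $R^2<1$.

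If $\rho\ne0$, some error covariances give $R=0$, because $\mathbf C$ can be any positive definite matrix. For these, mean-field VB has an unbiased criterion although exact Bayesian prediction has none.

## 6 Conclusion

The two variational criteria behave alike in regular models but not beyond them. The plug-in criterion needs only a bounded correction near a sign restriction. The posterior predictive criterion has no unbiased counterpart unless $R=0$, and the single coefficient $R$ determines both the cost of bias reduction and the minimax regret.

These results concern exponents, and they do not imply that the bias of a simple penalty is numerically large. We have not treated non-Gaussian likelihoods. For mean-field VB with correlated regressors, general priors and several restrictions within one regression also remain open.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*.

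Ando, T. and Tsay, R. (2010). Predictive likelihood for Bayesian model selection and averaging. *International Journal of Forecasting*, 26.

Anraku, K. (1999). An information criterion for parameters under a simple order restriction. *Biometrika*, 86.

Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41.

Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 17.

Gelman, A., Hwang, J. and Vehtari, A. (2014). Understanding predictive information criteria for Bayesian models. *Statistics and Computing*, 24.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, 34.

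Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80.

Kitagawa, G. (1997). Information criteria for the predictive evaluation of Bayesian models. *Communications in Statistics: Theory and Methods*, 26.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Li, Y., Mallick, S. K., Zeng, T. and Zhang, J. (2025). Comparing misspecified models with big data: a variational Bayesian perspective. arXiv:2507.00763.

Lighthill, M. J. (1958). *Introduction to Fourier Analysis and Generalised Functions*. Cambridge University Press.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28.

Mitchell, J. D., Allman, E. S. and Rhodes, J. A. (2022). A generalized AIC for models with singularities and boundaries. arXiv:2211.04136.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

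Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society B*, 64.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11.

Yano, K. and Komaki, F. (2015). Information criteria for multistep ahead predictions. Technical Report METR 2015-09, University of Tokyo.

## Appendix A: Proofs of the Theorems and Supporting Lemmas

### A.1 Notation

We write $\|\mathbf z\|_{\mathbf A}^2=\mathbf z'\mathbf A\mathbf z$, $h_+=\max(h,0)$ and $\hat g(\omega)=\int e^{-i\omega p}g(p)\,dp$. The constant $C$ may change between lines. It never depends on $\boldsymbol\mu$, $N$, $\varepsilon$ or a frequency.

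Write $x=\mathbf z'\mathbf y$ and let $h_0=\mathbf z'\boldsymbol\mu_0$. On the line
$$\boldsymbol\mu=\boldsymbol\mu_0+(h-h_0)\,\boldsymbol\Omega\mathbf z/\sigma^2, \tag{5}$$
the statistic $x\sim N(h,\sigma^2)$ is sufficient for $h$. All lower bounds are proved on such a line, with $\boldsymbol\mu_0=\mathbf 0$ unless stated otherwise.

### A.2 Three Lemmas

**Lemma A.1.** *Let $0<s<\sigma$, $x\sim N(h,\sigma^2)$ and $W\sim N(h,s^2)$. For each $L\ge1$ there are real functions $k_L$ and $\tilde k_L$ such that every measurable $g$ of at most quadratic growth satisfies*
$$E(g*k_L)(x)-Eg(W)=(g*\tilde k_L)(h),$$
*and*
$$\int(1+z^2)|\tilde k_L(z)|\,dz\le CL^4e^{-s^2L^2/2},\qquad\int(1+z^2)|k_L(z)|\,dz\le CL^4e^{(\sigma^2-s^2)(L+1)^2/2}.$$

**Proof.** Fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define $k_L$ and $\tilde k_L$ by their respective Fourier transforms
$$\chi(|\omega|-L)\,e^{(\sigma^2-s^2)\omega^2/2},\qquad\{\chi(|\omega|-L)-1\}\,e^{-s^2\omega^2/2}.$$
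Both are Schwartz functions, and the identity follows from the convolution theorem. The Cauchy–Schwarz inequality and Plancherel's theorem give $\int(1+z^2)|k|\le C(\|\hat k\|_2+\|\hat k'''\|_2)$, which yields both bounds. ∎

**Lemma A.2.** *Let $0<s<\sigma$, and let $W\sim N(h,s^2)$ and $x-W\sim N(0,\sigma^2-s^2)$ be independent. Let $F(h)=E\delta_0(x)+E\ell(x,W)$, with $\delta_0$ and $\ell$ of polynomial growth. Put $\nu_0=N(0,\tau^2)$, let $E_\tau$ include averaging over $h\sim\nu_0$, and set*
$$\sigma_\tau^2=\frac{\sigma^2\tau^2}{\sigma^2+\tau^2},\qquad s_\tau^2=\frac{s^2\tau^2}{s^2+\tau^2},\qquad J(\xi)=E_\tau\big[\ell(x,W)\,e^{i\xi Ws_\tau^2/s^2}\big].$$
*For each $\xi\ge\sqrt{\ln N}/\sigma_\tau$ there is a probability measure $\nu_1\le2\nu_0$ with*
$$\int F\,d(\nu_1-\nu_0)\ge\tfrac12e^{-s_\tau^2\xi^2/2}|J(\xi)|-Ce^{-\sigma_\tau^2\xi^2/2}.$$
*Moreover, if $h_1,\dots,h_N$ are i.i.d. from $\nu_0$ or from $\nu_1$, the two laws of $(x_1,\dots,x_N)$ are within total variation distance $2/3$.*

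**Proof.** Take
$$\frac{d\nu_1}{d\nu_0}=1+\tfrac12\big\{\cos(\xi h+\vartheta)-E_\tau\cos(\xi h+\vartheta)\big\}.$$
Under $\nu_0$, the law of $h$ given $x$ is normal with variance $\sigma_\tau^2\le\tau^2$. Its law given $(x,W)$ is $N(Ws_\tau^2/s^2,s_\tau^2)$. Thus $\delta_0$ and the centering term contribute $O(e^{-\sigma_\tau^2\xi^2/2})$ to the integral, while $\ell$ contributes $\frac12e^{-s_\tau^2\xi^2/2}\operatorname{Re}\{e^{i\vartheta}J(\xi)\}$. Choose $\vartheta$ to maximize this.

The ratio of the two marginal densities of $x$ differs from $1$ by at most $e^{-\sigma_\tau^2\xi^2/2}\le N^{-1/2}$. The $\chi^2$ divergence of the product laws is therefore at most $(1+1/N)^N-1\le e-1$. Their total variation distance is at most $\frac12\sqrt{e-1}<2/3$. ∎

The next lemma is the central step. It shows that the relevant Fourier transform does not decay at a Gaussian rate on any long interval.

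**Lemma A.3.** *Let $(V,x)$ be a nondegenerate bivariate normal vector. Let $\eta(x)=c_1x+c_2m(x)$, where $m$ is given by (2) and either $c_1=c_2=0$ or $c_2>0$. Put*
$$I(\omega)=E\big[e^{i\omega V}\ln\Phi(V+\eta(x))\big].$$
*There is a constant $C$ such that, for every $c>1$ and all large $L$, some $\omega\in[L,cL]$ satisfies $|I(\omega)|\ge e^{-C\omega}$.*

**Proof.** We use the theorem on the logarithmic integral (Koosis, 1988, Section III.G.2). Suppose that $\Psi\not\equiv0$ is holomorphic in the lower half-plane, and is continuous and of exponential type on its closure. If $\int\ln^+|\Psi(\omega)|(1+\omega^2)^{-1}d\omega$ is finite, then so is the same integral with $\ln^-$. Since $\int_L^{cL}\omega(1+\omega^2)^{-1}d\omega\to\ln c$, it follows that for every $\delta>0$ and all large $L$,
$$|\Psi(\omega)|>e^{-\delta\omega/2}\quad\text{for some }\omega\in[L,cL]. \tag{6}$$

*Step 1: the zeros of $\Phi$.* On any horizontal strip,
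$$\Phi(z)\to1\quad(\operatorname{Re}z\to\infty),\qquad\Phi(z)=-\frac{\phi(z)}{z}\{1+O(z^{-2})\}\quad(\operatorname{Re}z\to-\infty). \tag{7}$$
Each strip therefore contains finitely many zeros of $\Phi$. They are non-real, occur in conjugate pairs, and are simple because $\phi\ne0$. Zeros exist, since otherwise Hadamard's theorem would make $\ln\Phi$ a quadratic polynomial. Let $z_k$ be the zeros in the upper half-plane, and let $H_0>0$ be their least height.

Cut the plane along horizontal rays running left from the zeros. Then $\ln\Phi$ extends from the real axis, has at most quadratic growth on strips, and increases by $2\pi i$ on crossing a ray upward.

Write the density of $(V,x)$ as
$$G(v,x)=G_1(v)\,\sigma_0^{-1}\phi\big(\{x-\bar x(v)\}/\sigma_0\big),$$
where $G_1$ is a normal density and $\bar x$ is affine. It is entire and zero-free in $v$, and $|G(v,x)|\le CG(\operatorname{Re}v,x)$ on strips.

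Move the $v$-contour up to a height $H$ that is not the height of a zero. For fixed $x$, the $k$th cut consists of the points $v=z_k-p$ with $p\ge\eta(x)$. Hence, as $\omega\to\infty$,
$$I(\omega)=-2\pi i\sum_{\operatorname{Im}z_k<H}e^{i\omega z_k}\hat g_k(\omega)+O(e^{-H\omega}),\qquad g_k(p)=\int_{\eta(x)\le p}G(z_k-p,x)\,dx. \tag{8}$$
The lowest zeros contribute $-2\pi ie^{-H_0\omega}\hat g_*(\omega)$, where
$$g_*(p)=\sum_{\operatorname{Im}z_k=H_0}g_k(p+\operatorname{Re}z_k).$$
Whenever $\{\eta\le p\}$ is a half-line with endpoint $x(p)$,
$$g_k(p)=G_1(z_k-p)\,\Phi\big(\pm\{x(p)-\bar x(z_k-p)\}/\sigma_0\big). \tag{9}$$

*Step 2: the case $c_1\le0\le c_1+c_2$.* Here $\eta=-c_1(m-x)+(c_1+c_2)m\ge0$. Each $g_k$ vanishes to the left of $\eta_*=\inf\eta$. It is nonzero immediately to the right of $\eta_*$, as follows.

- If $\eta\equiv0$, then $g_k(p)=G_1(z_k-p)$.
- Otherwise $\eta$ is strictly convex by Appendix B. If its infimum is attained, then $\{\eta\le p\}$ shrinks to a point as $p\downarrow\eta_*$, and $G$ is continuous and nonzero there.
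- If the infimum is not attained, (9) applies. The argument of $\Phi$ has constant imaginary part and its real part tends to $-\infty$, so (7) gives the claim.

The lowest zero with the largest real part gives the term of $g_*$ whose support starts first. Hence $g_*\not\equiv0$.

Since $g_*$ is integrable and vanishes on a left half-line, (6) applies to $\Psi=\hat g_*$. Take $H=H_0+\delta$ in (8), with $\delta$ so small that only the lowest zeros occur. This proves the lemma in the present case.

*Step 3: the inverse of $\eta$ in the remaining case.* Now $c_2>0$ and $c_1c_3>0$, where $c_3=c_1+c_2$. Since $0<m'<1$, the function $\eta$ is an analytic bijection of $\mathbb R$ with derivative bounded away from zero. Formula (9) holds for all real $p$, with $x(p)=\eta^{-1}(p)$. We claim the following.

- (i) In any horizontal strip, $x(p)$ extends holomorphically for large $|\operatorname{Re}p|$, with bounded imaginary part.
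- (ii) There is $H_1\in(0,\infty)$ such that $x(p)$ is holomorphic on $|\operatorname{Im}p|<H_1$ and has a finite, nonempty set of singular points $p_l$ on $\operatorname{Im}p=-H_1$.
- (iii) These points are all simple poles, or all algebraic branch points near which $x(p)$ is bounded.

By (2), in terms of $t$,
$$x=t-\frac{\rho^2}{\alpha}\lambda(t),\qquad p=\tilde\eta(t):=c_3t+c_4\lambda(t),\qquad c_4=c_3-c_1/\alpha .$$
By (7), $\lambda(t)\to0$ at the right end of any strip and $\lambda(t)+t\to0$ at the left end. Thus $\tilde\eta(t)$ equals $c_3t+o(1)$ and $c_1t/\alpha+o(1)$ at the two ends. Rouché's theorem gives (i).

If $c_4=0$, then $\rho\ne0$ and $t=p/c_3$. Claims (ii) and (iii) follow from the simple poles of $\lambda$.

If $c_4\ne0$, then $x=(c_2t-\rho^2p)/(\alpha c_4)$, so it suffices to study $t(p)$. Let $H_1$ be the largest half-width of a strip to which $t(p)$ extends. It is positive by real analyticity and (i). It is finite because the identity $\tilde\eta(t(p))=p$ would make an entire $t(p)$ injective, hence affine, whereas $\tilde\eta$ is not affine.

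The equation $\lambda'=-\lambda(t+\lambda)$ gives
$$\frac1{t'(p)}=c_3-\frac{(p-c_3t)(p-c_1t/\alpha)}{c_4}.$$
The right side is quadratic in $t$ with a constant nonzero leading coefficient. Hence $|t'(p)|\le1$ when $p$ is bounded and $|t|$ is large. It follows that $t(p)$ stays bounded as $p$ approaches a boundary point $p_*$ vertically. Its cluster set is connected and lies in the discrete set $\tilde\eta^{-1}(p_*)$, so it has a limit $t_*$.

Local inversion of $\tilde\eta$ at $t_*$ expresses $t(p)$ as a convergent power series in $(p-p_*)^{1/q}$, for an integer $q\ge1$, with nonzero linear coefficient. The point is regular if $q=1$ and is an isolated branch point otherwise. By (i) there are finitely many branch points on the boundary. By maximality of $H_1$ and conjugate symmetry, the lower boundary contains at least one. This proves (ii) and (iii).

*Step 4: absence of cancellation.* By (9) and (i), each $g_k$ is holomorphic on $|\operatorname{Im}p|<H_1$ and has Gaussian decay at the ends of every horizontal strip. It is singular at every $p_l$. Indeed, $G_1$ and $\Phi'$ have no zeros, so a branch point persists, and a pole becomes an essential singularity.

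Among the points $p_l-\operatorname{Re}z_k$ with $\operatorname{Im}z_k=H_0$, the leftmost arises from exactly one pair $(l,k)$. Therefore $g_*$ has a finite, nonempty set of singular points $p^*_l$ on $\operatorname{Im}p=-H_1$.

Shifting contours gives $\hat g_k(\omega)=O(e^{-H'\omega})$ for every $H'<H_1$. With $H>H_0+H_1$ in (8), there is thus $\delta>0$ such that
$$I(\omega)=-2\pi ie^{-H_0\omega}\big\{\hat g_*(\omega)+O(e^{-(H_1+\delta)\omega})\big\}. \tag{10}$$

Suppose first that $c_4\neq0$. Near $p_l^*$, the function $g_*$ is a holomorphic function plus a series of non-integer powers. Write its leading term as $a_l(p-p^*_l)^{r_l}$, where $a_l\ne0$ and $r_l>0$, and let $r=\min r_l$. Move the contour to $\operatorname{Im}p=-H_1$. The Fourier asymptotics of a function with finitely many such singularities are the sum of the transforms of the singular terms (Lighthill, 1958, Chapter 4). For $\omega>0$, the transform of $(p+i0)^r$ is $2\pi e^{i\pi r/2}\omega^{-1-r}/\Gamma(-r)$, which is nonzero. Hence
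$$\hat g_*(\omega)=\frac{2\pi e^{i\pi r/2}}{\Gamma(-r)}\,e^{-H_1\omega}\,\omega^{-1-r}\Big\{\sum_{r_l=r}a_le^{-i\omega\operatorname{Re}p_l^*}+o(1)\Big\}.$$
The mean square of the sum over $[L,cL]$ tends to $\sum_{r_l=r}|a_l|^2>0$. Together with (10), this gives the result.

Suppose finally that $c_4=0$. Moving the contour past the isolated singularities, and reducing $\delta$ if needed, gives
$$\hat g_*(\omega)=e^{-H_1\omega}\{\Psi(\omega)+O(e^{-\delta\omega})\},\qquad \Psi(\omega)=-\sum_l\oint_{p_l^*}e^{-i\omega(p+iH_1)}g_*(p)\,dp.$$
The function $\Psi$ is entire of exponential type. Near $p_l^*$ we have $|g_*(p)|\le\exp(C|p-p_l^*|^{-2})$. Circles of radius $|\omega|^{-1/3}$ therefore give $\ln|\Psi(\omega)|\le C|\omega|^{2/3}$ for large real $|\omega|$.

If $\Psi\equiv0$, differentiation at zero shows that the sum of contour integrals of $g_*$ against every polynomial vanishes. By Runge's theorem all principal parts of $g_*$ would vanish, which is false. Thus (6) applies, and (10) completes the proof. ∎

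### A.3 Proof of Theorem 3.1

Appendix B gives $\bar{\boldsymbol\theta}^{VB}=\hat{\boldsymbol\theta}+(m-x)(1,-\mathbf j')'$, and $\mathbf A(1,-\mathbf j')'=(\alpha,\mathbf 0')'$. Expanding the squares,
$$\begin{aligned}Risk(d_1)-E\big[-2\ln p(\mathbf y|\bar{\boldsymbol\theta}^{VB})\big]&=2E\big[(\hat{\boldsymbol\theta}-\boldsymbol\theta^p)'\mathbf A\bar{\boldsymbol\theta}^{VB}\big]\\&=2\operatorname{tr}(\mathbf A\mathbf C)+2\alpha E[(x-h)(m-x)].\end{aligned}$$
By Stein's identity, the last expectation is $\sigma^2E[m'(x)-1]$. ∎

### A.4 Proof of Theorem 3.2

Let $\boldsymbol\epsilon=\boldsymbol\theta-\bar{\boldsymbol\theta}^{VB}$ and $\mathbf D=\mathbf b_{rep}-\mathbf b$. The identity $\|\mathbf z\|^2_{\mathbf A}=\alpha z_1^2+\|\mathbf z_2+\mathbf jz_1\|^2_{\mathbf A_{22}}$ gives
$$-2\ln\frac{p(\mathbf y_{rep}|\boldsymbol\theta)}{p(\mathbf y_{rep}|\bar{\boldsymbol\theta}^{VB})}=\alpha\epsilon_1^2-2\alpha\epsilon_1(x_{rep}-m)+\|\boldsymbol\epsilon_2+\mathbf j\epsilon_1-\mathbf D\|^2_{\mathbf A_{22}}-\|\mathbf D\|^2_{\mathbf A_{22}}.$$
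Integrating the likelihood ratio over $\boldsymbol\epsilon_2\sim N(\mathbf 0,(\mathbf A_{22}^d)^{-1})$ replaces the third term by
$$\|\mathbf j\epsilon_1-\mathbf D\|^2_{\mathbf K}+\ln|\mathbf I+\mathbf A_{22}(\mathbf A_{22}^d)^{-1}|.$$
By (2), the terms containing $\epsilon_1$ then add up to $(\alpha+\kappa)\epsilon_1^2-2\epsilon_1\{U-\lambda(t)\}$. Integrating over $q_1$ produces $f(x,U)$. The remaining terms have mean $c_0$.

Jensen's inequality gives $f\le(\alpha+\kappa)\operatorname{Var}_{q_1}\theta_1\le1$. For the lower bound, $\theta_1\ge0$ implies $-\lambda(t)\epsilon_1\le\lambda(t)m<1$. Every exponential tilt of $q_1$ has variance below one, so $E_{q_1}e^{u\epsilon_1}\le e^{u^2/2}$. Hence $f\ge-2-u^2$. ∎

### A.5 Proof of Theorem 4.1

For $k=1,2$ let
$$\Lambda_k(\mathbf z)=\int\exp\big(\mathbf z'\boldsymbol\theta-k\|\boldsymbol\theta\|_{\mathbf A}^2/2\big)\,\pi(d\boldsymbol\theta).$$
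By Assumption 4 these functions are entire, with $|\Lambda_k(\mathbf z)|\le Ce^{C\|\mathbf z\|^2}$. On $\mathbb R^P$ their logarithms are convex and have at most quadratic growth. With $\mathbf w=(\mathbf y+\mathbf y_{rep})/2$, Bayes' formula gives
$$Risk(d_2)=E\big[n\ln2\pi+\|\mathbf y\|^2+2\ln\Lambda_1(\mathbf Z'\mathbf y)\big]-2E\ln\Lambda_2(2\mathbf Z'\mathbf w). \tag{11}$$

If $\pi$ is of Gaussian type, the last term is a quadratic polynomial in $\boldsymbol\mu$ and has an unbiased estimator. Thus statement 3 implies statement 1, which implies statement 2.

Assume statement 2. Then some statistic $\delta(\mathbf y)$ has mean $E\ln\Lambda_2(2\mathbf Z'\mathbf w)$ on an open set of $\boldsymbol\mu$. Given $\mathbf w$, the law of $\mathbf y$ is $N(\mathbf w,\boldsymbol\Omega/2)$. Put $\Psi(\mathbf w)=E[\delta(\mathbf y)|\mathbf w]$.

For $\boldsymbol\mu_0$ in the open set, the ratio of this conditional density to the $N(\boldsymbol\mu_0,\boldsymbol\Omega)$ density is bounded in $\mathbf y$, locally uniformly over complex $\mathbf w$. Hence $\Psi$ is entire. Completeness of the normal family gives $\Psi(\mathbf w)=\ln\Lambda_2(2\mathbf Z'\mathbf w)$ on $\mathbb R^n$, and so $e^{\Psi(\mathbf w)}=\Lambda_2(2\mathbf Z'\mathbf w)$ on $\mathbb C^n$.

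It follows that $\operatorname{Re}\Psi\le C(1+\|\mathbf w\|^2)$. The Borel–Carathéodory inequality, applied on complex lines through the origin, shows that $\Psi$ is a polynomial of degree at most two. Since $\mathbf Z'$ is onto, so is $\ln\Lambda_2$. After normalization, the measure $e^{-\boldsymbol\theta'\mathbf A\boldsymbol\theta}\pi(d\boldsymbol\theta)$ therefore has a normal moment generating function. ∎

### A.6 Proof of Theorem 4.2

Here $x=\mathbf Z'\mathbf y$. Put $W=\mathbf Z'\mathbf w$, so that $s^2=\sigma^2/2$, and let $\ell(w)=-2\ln\Lambda_2(2w)$.

*Upper bounds.* A convex function of quadratic growth has a derivative of at most linear growth. By the Gaussian Poincaré inequality, the bracket in (11) has variance at most $C(1+\|\boldsymbol\mu\|^2)$. If $\pi$ is of Gaussian type, $E\ell(W)$ has a quadratic unbiased estimator obeying the same bound, so $e_N(B)=O(N^{1/2})$.

In general, estimate $E\ell(W)$ by $(\ell*k_L)(x)$ with $L=\sqrt{\ln N}/\sigma$. By Lemma A.1, its bias is at most $(1+h^2)N^{-1/4+o(1)}$. Since $(\ell*k_L)'=\ell'*k_L$, its variance is at most $(1+h^2)N^{1/2+o(1)}$. Summation gives $e_N(B)\le N^{3/4+o(1)}$ for each $B$.

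*Lower bound.* Suppose that $\pi$ is not of Gaussian type. By Section A.5, $\ell$ is not the restriction of an entire function. Apply Lemma A.2 to $F=Risk(d_2)$ on the line (5). Up to scale, $J$ is the Fourier transform of $\ell$ times a normal density. For each $c>0$ there are arbitrarily large $\xi$ with $|J(\xi)|\ge e^{-c\xi^2}$, since otherwise Fourier inversion would make $\ell$ entire.

For such $\xi$, take $N=\lfloor e^{\sigma_\tau^2\xi^2}\rfloor$. Given $\delta\in(0,1/4)$, choose $\tau$ large and $c$ small. The means of $\sum_iF(h_i)$ under the two priors then differ by at least $N^{3/4-\delta}$, while its standard deviations are $O(N^{1/2})$. For large fixed $B$, both priors give probability tending to one to $\sum_i\|\boldsymbol\mu_i\|^2\le BN$.

An estimator with error $o(N^{3/4-\delta})$ on this set would distinguish the priors with error probability tending to zero. This contradicts the total variation bound. Since $e_N(B)$ is nondecreasing in $B$ and $\delta$ is arbitrary, the limit is $3/4$. ∎

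### A.7 Proofs of Theorems 4.3 and 4.4

By Theorems 3.1 and 3.2, choosing a penalty $Q$ amounts to estimating $Ef(x,U)$ by $Q-Q_1-c_0$. If $R=0$, then $U$ is independent of $x$, so $E[f(x,U)|x]$ is a bounded statistic. This proves Theorem 4.3(a). In Steps 1–3 assume $R\ne0$, so that $\beta\ne0$ and $s<\sigma$.

*Step 1: reduction to Lemma A.3.* Let $\gamma=(1+\alpha+\kappa)^{1/2}$. Completing the square in the definition of $f$ and using (2),
$$f(x,u)=f_0(x,u)-2\ln\Phi\Big(\frac{u+2\alpha x+(\rho^2+\kappa)m(x)}{\gamma}\Big).$$
The function $f_0$ is quadratic in $u$. Its leading coefficient is constant, the coefficient of $u$ is linear in $x$ and $m(x)$, and the remaining term has polynomial growth in $x$.

The variable $U$ is a multiple of $x-h$ plus independent centered noise of known law. Stein's identity therefore gives $Ef_0(x,U)=E\delta_0(x)$ for a function $\delta_0$ of polynomial growth that does not involve $h$. Substituting $U=(W-x)/\beta$, we obtain
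$$Ef(x,U)=E\delta_0(x)-2E\ln\Phi(V+\eta(x)), \tag{12}$$
where
$$V=\frac W{\beta\gamma},\qquad\eta(x)=\frac{(2\alpha-1/\beta)x+(\rho^2+\kappa)m(x)}{\gamma}.$$
If $\rho=0$, then $\alpha=1$ and $\beta=1/2$, so $\eta\equiv0$. Otherwise the coefficient of $m$ is positive. Lemma A.3 thus applies both for fixed $h$ and for normally distributed $h$. The sign of $\beta$ is immaterial because $|I(-\omega)|=|I(\omega)|$.

*Step 2: non-existence.* Suppose that a criterion is unbiased near $\boldsymbol\mu_0$. Restrict to the line (5) and condition on $x$. By (12), some $\delta(x)$ has the same mean as $Y=\ln\Phi(V+\eta(x))$ for $h$ near $h_0$. Changing measure to $h_0$ gives, for small real $z$,
$$E_{h_0}\big[\delta(x)\,e^{z(x-h_0)/\sigma^2-z^2/(2\sigma^2)}\big]=E_{h_0}\big[Y\,e^{z(W-h_0)/s^2-z^2/(2s^2)}\big].$$
Both sides are holomorphic in a vertical strip around the imaginary axis. Setting $z=i\xi$ yields
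$$\big|E_{h_0}[Ye^{i\xi W/s^2}]\big|\le E_{h_0}|\delta(x)|\,\exp\{-\xi^2(s^{-2}-\sigma^{-2})/2\}$$
for all real $\xi$. This contradicts Lemma A.3.

*Step 3: upper bound on $S$.* The function $g$ of Remark 4.2 is bounded, and $Eg(W)=Ef(x,U)$. By Lemma A.1, uniformly in $\boldsymbol\mu$, the penalty (4) satisfies
$$|\text{bias}|\le e^{-s^2L^2/2+O(L)},\qquad \operatorname{sd}(Q_L)\le e^{(\sigma^2-s^2)L^2/2+O(L)}. \tag{13}$$
By (3), $(\sigma^2-s^2)/s^2=R^2/(2-R^2)$. This gives the upper bound in Theorem 4.3(b).

*Step 4: the risk differences.* Now let $R$ be arbitrary. The calculation in Section A.4 applies to $M_0$ with $m=\epsilon_1=0$ and $f=0$. In one regression, the risk of $M_1$ minus that of $M_0$ is therefore
$$\Delta_1(h)=\alpha E[(m-h)^2-h^2],\qquad\Delta_2(h)=\Delta_1(h)+Ef(x,U)$$
for the two predictive distributions. Both functions are smooth. By Stein's identity, $\Delta_1$ has the unbiased estimator
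$$\delta_1(x)=\alpha\{m^2-2xm+2\sigma^2m'\}.$$
By Appendix B, $\delta_1(x)+\alpha x_+^2$ is bounded. Hence
$$\Delta_a(h)\le C-\alpha h_+^2\quad(a=1,2),\qquad\operatorname{Var}\delta_1(x)\le C(1+h_+^2). \tag{14}$$

As $x\to-\infty$, Appendix B gives $\delta_1(x)\to2$. Also $\lambda(t)m\to1$, and $\lambda(t)\theta_1$ converges under $q_1$ to a standard exponential variable. For fixed $u$, the integrand defining $f$ stays bounded, so $f(x,u)\to-2\ln(e/2)$. Dominated convergence gives
$$\Delta_1(-\infty)=2,\qquad\Delta_2(-\infty)=2\ln2.$$
Together with (14), this shows that the range of each $\Delta_a$ contains a neighborhood of zero.

*Step 5: upper bounds on the regret.* Let $D=\sum_i\Delta_2(h_i)$. Take any penalty $Q$ with bias at most $\varepsilon$ and standard deviation at most $S$. Select a model by the sign of
$$\hat D=\sum_i\{\delta_1(x_i)+Q(\mathbf y_i)-Q_1(x_i)-c_0\}.$$
By (14), $\sum_i(h_i)_+^2\le C(N+|D|)$, and so
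$$E(\hat D-D)^2\le N^2\varepsilon^2+CN(1+S^2)+C|D|.$$
The regret is at most $\min\{|D|,\,E(\hat D-D)^2/|D|\}$. Therefore
$$\mathrm{Reg}_2(N)\le C\big\{N\varepsilon+N^{1/2}(1+S(\varepsilon))\big\}. \tag{15}$$

For $R\ne0$, (13) with $L=\sqrt{\ln N}/\sigma$ gives the bound $N^{1/2+R^2/4+o(1)}$. For $R=0$, take $\varepsilon=0$. Using $\delta_1$ alone gives $\mathrm{Reg}_1(N)=O(N^{1/2})$.

*Step 6: lower bounds on the regret.* Let $R\ne0$, and fix $\tau>0$ and $c>1$. By (12), Lemma A.2 applies to $F=\Delta_2$ with $\ell=-2\ln\Phi(V+\eta(x))$. Put $L=\sqrt{\ln N}/\sigma_\tau$. For all large $N$, Lemma A.3 supplies $\xi\in[L,cL]$ with $|J(\xi)|\ge e^{-C\xi}$. Hence
$$\Gamma_N:=\int\Delta_2\,d(\nu_1-\nu_0)\ge N^{-c^2s_\tau^2/(2\sigma_\tau^2)-o(1)}.$$
Take $\tau$ large and $c$ near one, so that $N^{1/2}\Gamma_N\to\infty$.

Draw $N'=\lfloor c'N\rfloor$ of the $h_i$ from $\nu_0$ or from $\nu_1$. Set the others equal to a common fixed value, chosen so that $D$ has mean $-N'\Gamma_N/2$ under the first prior and $N'\Gamma_N/2$ under the second. By Step 4 this is possible for a small fixed $c'>0$, because the integrals of $\Delta_2$ under the two priors are bounded uniformly in $N$.

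The standard deviation of $D$ is $O(N^{1/2})$. With probability tending to one, $D$ therefore has the sign of its mean and $|D|\ge N'\Gamma_N/4$. The two laws of the data are within total variation distance $2/3$. Under one of the priors, any rule thus selects the wrong model with probability at least $1/6-o(1)$. It follows that $\mathrm{Reg}_2(N)\ge N\Gamma_N/C$. Letting $\tau\to\infty$ and $c\downarrow1$ gives the exponent
$$1-\frac{s^2}{2\sigma^2}=\frac12+\frac{R^2}4 .$$

For $a=1$, and for $a=2$ with $R=0$, choose $h_0$ with $\Delta_a'(h_0)\ne0$. Repeat the construction with point masses at $h_0$ and $h_0+N^{-1/2}$. The total variation distance stays bounded away from one, and the separation is of order $N^{1/2}$. This completes the proof of Theorem 4.4.

*Step 7: lower bound on $S$.* Let $R\ne0$, put $r=1/2+R^2/4$, and fix $\delta>0$. In (15) take $N=\lfloor\varepsilon^{-1/(1-r+\delta)}\rfloor$, so that $N\varepsilon\le N^{r-\delta}$. Step 6 forces
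$$S(\varepsilon)\ge N^{r-1/2-o(1)}=\varepsilon^{-(r-1/2)/(1-r+\delta)+o(1)}.$$
Letting $\delta\to0$ gives the exponent $(r-1/2)/(1-r)=R^2/(2-R^2)$. This completes the proof of Theorem 4.3. ∎

## Appendix B: Analytical Form of the VB Posterior under a Sign Restriction

For a product distribution $q$ with mean $\mathbf m$, the KL objective equals, up to a constant,
$$\tfrac12\|\mathbf m-\hat{\boldsymbol\theta}\|_{\mathbf A}^2+\sum_i\big\{\tfrac12A_{ii}\operatorname{Var}(q_i)-\operatorname{Entropy}(q_i)\big\}.$$
For $i\ge2$ the unique optimal factor with a given mean is normal with variance $1/A_{ii}$. Minimizing over $\mathbf m_2$ gives $\mathbf m_2=\mathbf b-\mathbf jm$, where $m=m_1$. What remains is
$$\tfrac12\alpha(m-x)^2-\tfrac12m^2+\big\{\tfrac12E_{q_1}\theta_1^2-\operatorname{Entropy}(q_1)\big\}.$$

For fixed $m>0$, the Gibbs inequality shows that the term in braces is uniquely minimized by the truncated $N(t,1)$ law with $t+\lambda(t)=m$. Its minimum value has derivative $t$ with respect to $m$. The whole expression therefore has derivative $\alpha(m-x)-\lambda(t)$, which increases strictly from $-\infty$ to $\infty$. This proves (2) and uniqueness.

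The variance of $q_1$ is $v=1-\lambda(t)m$, which increases strictly from $0$ to $1$ with $t$ (Sampford, 1953). Differentiating (2) gives
$$\frac{dx}{dt}=\frac{1-\rho^2v}{\alpha},\qquad m'(x)=\frac{\alpha v}{1-\rho^2v}.$$
Thus $m$ is real analytic and strictly convex, with $0<m'<1$ and $m>\max(x,0)$. The function $m-x$ is decreasing, hence bounded on $[0,\infty)$. As $x\to-\infty$, we have $m\to0$, $m'\to0$ and $\alpha(m-x)m=1-v\to1$, so that $xm\to-1/\alpha$.
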